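# Minimax Empirical Bayes on Unknown Manifolds in High-Dimensional Heteroscedastic Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate of nonparametric empirical Bayes denoising when the latent signals lie on an unknown $d_0$-dimensional, $\beta$-Hölder manifold in $\mathbb R^d$ and are observed under heteroscedastic Gaussian noise. The rate is an explicit function of the sample size $n$, the ambient dimension $d$ and the signal-to-noise ratio. It is the same for regret and for squared Hellinger risk, and it is sharp up to logarithmic factors whenever $d$ is at least a fixed power of $n$. It has infinitely many phases. The familiar exponent $2\beta/(2\beta+d_0)$ describes only one of them, which occurs at small noise. For a Lipschitz curve at fixed noise and $n^{1/7}\le d\le n$, for example, the rate is $(d/n)^{5/6}$ rather than $(d/n)^{2/3}$. We also show that in fixed dimension the manifold assumption cannot remove the exponent $d$ from the known near-parametric bounds. This answers a question of Chen and Cui.

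## 1 Introduction

Scientific catalogs often record many noisy attributes of objects that are governed by a few physical parameters. Stellar chemical abundances are an example. A standard model for such data is

$$X_i=\theta_i+Z_i,\qquad \theta_i\overset{\rm iid}\sim G,\qquad Z_i\overset{\rm ind}\sim\mathcal N(0,\Sigma_i),\qquad i=1,\dots,n, \tag{1}$$

with known covariances $\Sigma_i$ and an unknown prior $G$ on $\mathbb R^d$. Let $f_{G,\Sigma}$ be the density of $G*\mathcal N(0,\Sigma)$. If $G$ were known, the best denoiser would be the posterior mean

$$m_{G,\Sigma}(x)=x+\Sigma\nabla\log f_{G,\Sigma}(x).$$

Empirical Bayes methods try to match it using the noisy data alone.

The nonparametric maximum likelihood estimator (NPMLE) does so at rate $(\log n)^{O(d)}/n$ [Saha and Guntuboyina, 2020; Soloff et al., 2025]. Chen and Cui [2025] give bounds of this form for the smoothed score and density errors of a diffusion-based estimator. Such bounds say nothing once $d$ is comparable to $\log n$. Yet their method performs well in dimensions up to 32 when $G$ lives on a curve. They ask for rates that depend only on the intrinsic dimension of a manifold supporting $G$. We show what the manifold assumption achieves and how the ambient dimension must still enter.

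### 1.1 Our Methods and Contributions

**The minimax rate.** Suppose that $G$ is supported on the image of a map $g:[0,1]^{d_0}\to\mathbb R^d$ of $\beta$-Hölder norm at most $R$, and that the noise has unit order in every direction. Put

$$s=d_0/\beta,\qquad A=R^{d_0}.$$

Thus $A$ is the number of noise-sized patches on the manifold, up to a constant. Define

$$r_0=\Big(\frac{dR^s}{n}\Big)^{\frac2{s+2}},\qquad r_k=\bigg[\Big(\frac{dR^s}{n}\Big)^{2k+2}\Big(\frac{dA}{n}\Big)^{s}d^{\,k(k-1)}\bigg]^{\frac1{2s+2k+2}}\quad(k\ge1).$$

Theorem 1 identifies the minimax rate as

$$\boxed{\,r(n,d,R)=\min_{k\ge0}\ \max\Big\{\frac{Ad^k}{n},\ r_k\Big\}.\,} \tag{2}$$

As $n$ grows, it passes through the phases $A/n,\ r_0,\ Ad/n,\ r_1,\ Ad^2/n,\ r_2,\dots$. Roughly, $k$ is the highest order of local moment tensor that is worth estimating in full.

**One resolution for each moment order.** The usual moment-matching argument expands the Gaussian kernel around the points of a single net. A tensor of order $j$ has $d^j$ entries, so we expand each order around its own net, using $d$ times fewer cells at each step. All positive orders then cost the same number of parameters, and the approximation errors of the nets multiply.

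**Matching manifolds.** For the lower bound, we build manifolds that branch into about $d$ new directions at each of $k$ scales. One moment tensor of order $k+1$ records the finest details, attenuated by the same product of scales.

### 1.2 Related Work

**Gaussian mixtures.** In fixed dimension, the squared Hellinger rate for sub-Gaussian priors is $(\log n)^d/n$ [Kim and Guntuboyina, 2022; Wang and Li, 2026]. Regret is usually bounded through Hellinger distance [Jiang and Zhang, 2009; Chen and Wu, 2026]. In high dimension, Doss et al. [2023] use moment tensors to obtain the rate $d/n$ for a fixed number of bounded atoms. Gatmiry et al. [2024] give quasi-polynomial algorithms for priors covered by a few balls.

**Noisy manifold models.** The closest work is Yakovlev and Puchkin [2025]. For data $g(U)+\sigma Z$ with $U$ uniform, they bound a time-integrated score error by $n^{-2\beta/(2\beta+d_0)}$, up to logarithms and a polynomial in $d$. They observe that analyticity should permit better rates when $d$ is small, and they leave the minimax rate open. See also Yakovlev et al. [2025], and Chae et al. [2023] for sieve likelihood bounds. Our class differs from that of Yakovlev and Puchkin: we allow any distribution on the manifold, and we measure smoothness in the Euclidean norm rather than coordinatewise.

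**Borrowed tools.** Our expansion is a multivariate form of Abel–Goncharov interpolation. We also use Maurey's sampling argument, Nelson's hypercontractivity, the likelihood bound of Barron and Cover [1991], and the passage from global to local packings in Yang and Barron [1999]. Lemma 3 combines the Maurey–Pisier Gaussian rotation with complex reweighting of a posterior. Gao and Jiao [2026] use the latter device with dimension-dependent constants.

## 2 Sieve G-Modeling on an Unknown Manifold

Write $L=\log n$ and $r=r(n,d,R)$. Proposition 1 in the supplement constructs, without using the data, a finite set $\mathcal H$ of priors and a finite collection $\mathcal Y$ of finite subsets of $\mathbb R^d$. Each $Y\in\mathcal Y$ is a coarse sketch of a manifold. Below, $C_0$ and $C_1$ are sufficiently large constants.

**Learning the prior.** Include each index in a set $I$ independently with probability $1/2$. Let

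$$\widehat G_I\in\arg\max_{H\in\mathcal H}\sum_{i\in I}\log f_{H,\Sigma_i}(X_i),$$

and define $\widehat G_{I^c}$ likewise. The density estimates are $\hat f_i=f_{\widehat G_I,\Sigma_i}$.

**Locating the signals.** A fitted prior may miss a rare part of the manifold, where its posterior mean can be badly wrong. We guard against this with a pilot estimate. A *configuration* is a vector $y\in Y^n$ for some $Y\in\mathcal Y$. Call it *feasible* if every configuration $y'$ satisfies

$$\sum_{i=1}^n\Big[\langle X_i-y_i,y_i'-y_i\rangle-\tfrac14|y_i'-y_i|^2-C_0L\Big]_+\le C_0\,nrL. \tag{3}$$

Let $\hat y$ be a feasible configuration, or an arbitrary one if none is feasible.

**Denoising.** Let $\widehat G$ be the fitted prior that does not use $X_i$. Define $\hat\theta_i$ as the projection of $m_{\widehat G,\Sigma_i}(X_i)$ onto the ball $\mathbb B(\hat y_i,\sqrt{2C_1L})$.

## 3 Theoretical Guarantees

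Let $\mathfrak H^2(f,f')=\frac12\int(\sqrt f-\sqrt{f'})^2$. We study the density risk and the regret,

$$\mathbb E\,\frac1n\sum_{i}\mathfrak H^2(\hat f_i,f_{G,\Sigma_i})\qquad\text{and}\qquad\mathbb E\,\frac1n\sum_i|\hat\theta_i-m_{G,\Sigma_i}(X_i)|^2 .$$

The regret equals the mean squared denoising error minus the Bayes risk. The *minimax risks* take the supremum over the class $\mathcal G$ below and the infimum over all estimators, including randomized ones.

The norm $\|g\|_{C^\beta}$ is the maximum of the sup norms of the partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder seminorms of those of top order. Values are measured in the Euclidean norm.

**Assumption 1.** *The covariances satisfy $\underline\sigma I\preceq\Sigma_i\preceq\bar\sigma I$ with $\underline\sigma>0$. The prior belongs to the class $\mathcal G$ of all probability measures supported on $g([0,1]^{d_0})$ for some $g$ with $\|g\|_{C^\beta}\le R$. Here $\beta\ge1$, $R\ge1$, $d\ge2$ and $n\ge\max\{A,dR^s\}$.*

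The last condition is equivalent to $r\le1$. A manifold of unit norm under noise $\sigma^2\Sigma_i$ corresponds to $R=1/\sigma$, with the regret multiplied by $\sigma^2$. Unless stated otherwise, the constants $c,C$ depend only on $(d_0,\beta,\underline\sigma,\bar\sigma)$, and $n$ exceeds a threshold depending only on these.

**Theorem 1 (Minimax rate).** *Under Assumption 1, the following hold.*

*Upper bound: both risks of the estimator in Section 2 are at most $L^C\,r(n,d,R)$, uniformly over $\mathcal G$.*

*Lower bound: if $d\ge2L^2$, then for every choice of covariances both minimax risks are at least $L^{-C}\,r(n,d/L^2,R)$. This remains true if the manifold is known to be a graph over a fixed $d_0$-dimensional cube.*

*In particular, if $d\ge n^\alpha$ for a fixed $\alpha>0$, then for large $n$ both minimax risks equal $r(n,d,R)$ up to a factor $L^{C_\alpha}$.*

The regression-type rate $r_0$ has exponent $2\beta/(2\beta+d_0)$. It equals $r$ exactly when $A/n\le r_0\le Ad/n$. With more data or more noise it can be beaten. At fixed noise the formula simplifies.

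**Corollary 1 (Fixed noise).** *Fix $R$. If $d\asymp n^\alpha$ with $0<\alpha<1$, then both minimax risks equal $n^{-\gamma(\alpha)}$ up to logarithmic factors, where*

$$\gamma(\alpha)=\max_{k\ge1}\frac{(1-\alpha)(s+2k+2)-\alpha k(k-1)}{2s+2k+2}.$$

*This function is piecewise linear, with a corner at $\alpha=1/(2k+1+k(k+3)/s)$ for every $k\ge1$. If instead $\log\log n\ll\log d\ll\log n$, both minimax risks equal*

$$n^{-1}\exp\big((1+o(1))\sqrt{s\log n\,\log d}\,\big).$$

For a Lipschitz curve, $s=1$. The rate is $(d/n)^{5/6}$ for $d\ge n^{1/7}$, then $d^{9/8}n^{-7/8}$ for $n^{1/15}\le d\le n^{1/7}$, and so on. No finite smoothness gives a bound of the form $\mathrm{poly}(d,\log n)/n$.

The last result concerns fixed dimension, the setting of Chen and Cui [2025].

**Theorem 2 (Fixed dimension).** *Under Assumption 1 with $d>d_0$ fixed, both minimax risks are at least*

$$\frac{c_d}{n}\Big(\frac{\log n}{\log\log n}\Big)^d$$

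*for large $n$. This holds even if $g$ is revealed to the statistician.*

## 4 Discussions, Limitations, and Future Work

Intrinsic dimension does not replace ambient dimension in the near-parametric bounds. Its effect is to make the risk $n^{-1+o(1)}$ at fixed noise for every $d=n^{o(1)}$, and to give the polynomial rates (2) beyond that range.

**Limitations.** Our estimator uses the class parameters and searches an exponentially large set. We have not optimized the logarithmic factors. For $d=n^{o(1)}$, the two bounds of Theorem 1 may differ by more than a power of $\log n$. The lower bounds use discrete priors on the manifold, so they do not cover classes that require a positive density on it.

**Future work.** It remains open which phases of (2) can be attained in polynomial time, or by diffusion training as it is used in practice.

# Supplemental Material

## A Proofs of Results in Section 3

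### A.1 Preliminaries

Define the decreasing functions

$$E_0(N)=\Big(\frac{R^s}{N}\Big)^{2/s},\qquad E_k(N)=\frac AN\,E_0(N)\prod_{i=0}^{k-1}\Big(\frac{R^sd^i}{N}\Big)^{2/s}\quad(k\ge1). \tag{4}$$

Substitution shows that $r_k$ is the common value of $E_k(N)$ and $dN/n$ where these two functions cross. Assumption 1 and $R^s\le A$ give $R\le n$ and

$$\max\{A,dR^s\}/n\le r\le1. \tag{5}$$

Let $\gamma$ now denote the standard Gaussian measure. Define $\Psi(x)\in L^2(\gamma)$ by $\Psi(x)(z)=e^{\langle x,z\rangle-|x|^2/2}$, and write $\Psi(\mu)=\int\Psi\,d\mu$. For a prior $G$, $\Psi(G)$ is the density of $G*\gamma$ with respect to $\gamma$. Since $\langle\Psi(x),\Psi(y)\rangle=e^{\langle x,y\rangle}$, every compactly supported signed measure satisfies

$$\|\Psi(\mu)\|^2=\sum_{j\ge0}\frac1{j!}\Big\|\int x^{\otimes j}d\mu\Big\|_F^2. \tag{6}$$

Put $\Phi(x)=\Psi(\sqrt{3/\underline\sigma}\,x)$. For priors $G,H$ supported in $\mathbb B(0,C)$,

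$$\mathrm{KL}(f_{G,\Sigma_i}\|f_{H,\Sigma_i})\le C\|\Phi(G)-\Phi(H)\|^2. \tag{7}$$

To see this, reduce to $\Sigma_i=\underline\sigma I$ by data processing. Let $\ell_G=\int\Psi(x/\sqrt{\underline\sigma})\,dG$. The divergence is at most

$$\int\frac{(\ell_G-\ell_H)^2}{\ell_H}\,d\gamma\le\|\ell_G-\ell_H\|_4^2\,\|1/\ell_H\|_2 .$$

Jensen's inequality bounds the last factor by a constant. The Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ sends $\Phi(G)$ to $\ell_G$, and by Nelson's theorem it is a contraction from $L^2(\gamma)$ to $L^4(\gamma)$. This proves (7).

The map $\Psi$ extends holomorphically to $\mathbb C^d$, with $\|\Psi(\zeta)\|=e^{|\zeta|^2/2}$. Cauchy's formula on a polydisc of radius $1/j$ therefore gives, in multilinear operator norm,

$$\|D^j\Phi(\zeta)\|\le Cj^j\qquad\text{on complex balls of constant radius about }0. \tag{8}$$

### A.2 Control of the entropy

A *flat* is an affine subspace of dimension at most $q=\binom{d_0+\lceil\beta\rceil}{d_0}$.

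**Lemma 1 (One patch).** *Let $0\le k\le2L$ and $\rho_0\le\dots\le\rho_k\le C$. Let $\mathcal F_0,\dots,\mathcal F_k$ be finite families of flats. Let $S$ be the set of points in a given ball of radius $C$ that lie within $\rho_j$ of $\bigcup\mathcal F_j$ for every $j$. For each integer $T\ge0$, there is a set of priors on $S$, of log-cardinality at most*

$$L^C\Big(Td+\sum_{j=0}^k|\mathcal F_j|\,d^j\Big),$$

*such that every prior $G$ on $S$ has a member $H$ of this set with*

$$\max_i\mathrm{KL}(f_{G,\Sigma_i}\|f_{H,\Sigma_i})\le\frac{(C(k+1))^{2k+2}}{\max\{T,1\}}\prod_{j=0}^k\rho_j^2+\frac C{n^2}.$$

*Proof.* Center the ball at the origin and discard flats farther than $\rho_k$ from it.

*Step 1: a subspace.* For $F\in\mathcal F_j$, let $y_F$ be its point nearest the origin. Let $V\subset L^2(\gamma)$ be spanned by the vectors

$$\partial_F^{\nu}D^j\Phi(y_F)[e_{i_1},\dots,e_{i_j}],\qquad 0\le j\le k,\quad F\in\mathcal F_j,\quad|\nu|\le L^2,$$

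where $\partial_F^\nu$ is a partial derivative in orthonormal coordinates on $F$. Then $\dim V\le L^C\sum_j|\mathcal F_j|d^j$. Let $\Pi$ be the projection onto $V^\perp$.

Fix $x\in S$. For each $j$ choose $F\in\mathcal F_j$ and $x_j\in F$ with $|x-x_j|\le\rho_j$. The function $t\mapsto\Pi D^j\Phi(y_F+t(x_j-y_F))$ vanishes to order greater than $L^2$ at zero. It is bounded by $Cj^j$ for complex $|t|\le2$. The Schwarz lemma gives

$$\|\Pi D^j\Phi(x_j)\|\le\eta:=C(k+1)^k2^{-L^2}.$$

*Step 2: the errors multiply.* Put $\rho_{k+1}=\rho_k$ and

$$a_j=\sup_{|y-x|\le\rho_j}\|\Pi D^j\Phi(y)\|.$$

These balls increase with $j$. Integrating along the segment from $x_j$ to $y$ therefore gives $a_j\le\eta+2\rho_ja_{j+1}$. Also $a_{k+1}\le C(k+1)^{k+1}$ by (8). Since $C^{k+1}\eta\le1/n$, iteration yields

$$\sup_{x\in S}\|\Pi\Phi(x)\|\le\epsilon:=(C(k+1))^{k+1}\prod_{j=0}^k\rho_j+\frac1n .$$

*Step 3: sampling the remainder.* If $T=0$, we use only that $\Phi(G)$ is within $\epsilon$ of $V$. If $T\ge1$, independent draws $\xi_1,\dots,\xi_T$ from $G$ satisfy

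$$\mathbb E\Big\|\Pi\Big(\Phi(G)-\frac1T\sum_l\Phi(\xi_l)\Big)\Big\|^2\le\frac{\epsilon^2}T .$$

Choose a realization satisfying this bound and round its points to a $1/n$-net of the ball. Then $\Phi(G)$ lies within $\epsilon/\sqrt T+C/n$ of one of $e^{CTdL}$ fixed translates of $V$.

Since $\|\Phi(G)\|\le C$, only a bounded part of each translate matters. That part has a $1/n$-net of size $e^{CL\dim V}$. We have thus covered all the $\Phi(G)$ by balls of radius $\epsilon/\sqrt{\max\{T,1\}}+C/n$. Choose one prior from each nonempty ball and apply (7). ∎

**Proposition 1 (The sieve).** *There are finite collections $\mathcal Y$ and $\mathcal H$ with the following properties.*

1. *Each $Y\in\mathcal Y$ consists of at most $CA$ points of $\mathbb B(0,CR)$, and $\log|\mathcal Y|\le CnrL$. The support of each $G\in\mathcal G$ lies within distance $C$ of some $Y$.*
2. *Each $H\in\mathcal H$ is a prior supported on at most $CA$ balls of radius $C$, and $\log|\mathcal H|\le L^Cnr$. Each $G\in\mathcal G$ has an $H\in\mathcal H$ with $\max_i\mathrm{KL}(f_{G,\Sigma_i}\|f_{H,\Sigma_i})\le Cr$.*

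*Proof.* For $1\le N\le n^2$, let $\mathcal D_N$ be the coarsest dyadic grid on $[0,1]^{d_0}$ with at least $N$ cubes. On each cube, replace $g$ by its Taylor polynomial of degree $\lceil\beta\rceil-1$, and round the coefficient vectors to precision $RN^{-1/s}$. The resulting map $g_N$ satisfies $\sup|g-g_N|\le CRN^{-1/s}$. Each of its pieces lies in a flat, and there are at most $e^{CNdL}$ possible maps $g_N$.

Call the images under $g$ of the cubes of $\mathcal D_A$ *patches*. They have diameter at most $C$, because $g$ is $CR$-Lipschitz. Let $Y$ consist of the values of $g_{R^s}$ at the centers of these cubes. Each patch lies in a ball of radius $C$ around the corresponding point of $Y$. By (5), the collection of all possible $Y$ satisfies part 1.

Let $k$ attain the minimum in (2). Then $Ad^k\le nr\le n$, so $k\le2L$. For a large constant $K$, set

$$N=(K(k+1))^s\,\frac{nr}d,\qquad N_0=N,\qquad N_j=N/d^{j-1}\quad(1\le j\le k).$$

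We have $N\ge R^s$, and all $N_j\ge A$ if $k\ge1$. Since $r\ge r_k$, we have $E_k(nr/d)\le r$, and hence

$$E_k(N)\le(K(k+1))^{-2k-2}\,r. \tag{9}$$

Enumerate the possible maps $g_{R^s},g_{N_0},\dots,g_{N_k}$. This costs $L^CNd$ in log-cardinality. For each choice, apply Lemma 1 to each patch with the following inputs:

- $\mathcal F_j$ consists of the flats of $g_{N_j}$ over the cube of that patch, so $|\mathcal F_j|\le C\max\{1,N_j/A\}$;
- $\rho_j=CRN_j^{-1/s}$, which is at most $C$;
- $T=\lceil N/A\rceil$ if $k\ge1$, and $T=0$ if $k=0$.

The divergence bound is at most $(C(k+1))^{2k+2}E_k(N)+C/n^2$. By (9), this is at most $Cr$. The log-cardinalities summed over patches are at most $L^C(Nd+A)\le L^Cnr$.

Finally, write $G=\sum_aw_aG_a$ with $G_a$ supported on patch $a$. Replace $w_a$ by $w_a'\propto\lceil nw_a\rceil$. There are at most $e^{CAL}$ such weight vectors, and $\mathrm{KL}(w\|w')\le\log(1+CA/n)\le Cr$. Let $\mathcal H$ consist of all the resulting mixtures $\sum_aw_a'H_a$. The log-sum inequality proves part 2. ∎

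### A.3 Control of the Hellinger risk

Write $h_i^2(H)=\mathfrak H^2(f_{H,\Sigma_i},f_{G,\Sigma_i})$ and $\Lambda_H=\sum_{i\in I}\log(f_{H,\Sigma_i}/f_{G,\Sigma_i})(X_i)$. Averaging over both the data and $I$,

$$\mathbb Ee^{\Lambda_H/2}=\prod_{i=1}^n\big(1-\tfrac12h_i^2(H)\big)\le e^{-\frac12\sum_ih_i^2(H)}.$$

Summing over $H$ gives $\mathbb E\exp\big(\frac12\Lambda_{\widehat G_I}+\frac12\sum_ih_i^2(\widehat G_I)\big)\le|\mathcal H|$. For the approximant $H$ from Proposition 1, $\mathbb E\Lambda_{\widehat G_I}\ge\mathbb E\Lambda_H\ge-Cnr$. Jensen's inequality now yields

$$\mathbb E\,\frac1n\sum_{i=1}^nh_i^2(\widehat G_I)\le\frac{2\log|\mathcal H|}n+Cr\le L^Cr. \tag{10}$$

The sum includes the indices outside $I$. The same bound holds for $\widehat G_{I^c}$.

### A.4 Control of the regret

In the next two lemmas the covariance is the identity, and we drop it from the notation. They apply to each $\Sigma_i$ after whitening, which changes distances only by constant factors.

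**Lemma 2 (Posterior localization).** *Let $Q$ be supported on at most $Cn$ balls of radius $C$. Let $\theta\sim Q$ and $Z,Z'\sim\gamma$ be independent, and let $\pi$ be the posterior given $\theta+Z$. Put $\kappa(y)=|\langle y-\theta,Z\rangle|+|\langle y-\theta,Z'\rangle|$. With probability at least $1-n^{-3}$,*

$$\int e^{\kappa(y)+|y-\theta|^2/4}\,\pi(dy)\le n^C. \tag{11}$$

*Proof.* The left side is at most

$$\frac{\int e^{2\kappa(y)-|y-\theta|^2/4}\,Q(dy)}{\int e^{\langle y-\theta,Z\rangle-|y-\theta|^2/2}\,Q(dy)}.$$

Partition the support into at most $Cn$ cells of bounded diameter. Let $\bar y$ be a fixed representative of the cell of $y$. By a union bound and Markov's inequality, outside an event of probability $O(n^{-4})$ we have $\kappa(\bar y)\le C\sqrt L\,|\bar y-\theta|$ for all cells, and

$$\int e^{2|\langle y-\bar y,Z\rangle|+2|\langle y-\bar y,Z'\rangle|}\,Q(dy)\le n^5.$$

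The numerator is then at most $n^C$, since $C\sqrt L\,(t+C)-t^2/4\le C'L$ for all $t$.

The cell of $\theta$ has mass at least $n^{-5}$ except with probability $O(n^{-4})$. Let $\mu$ be the conditional mean of that cell. Jensen's inequality bounds the denominator below by $n^{-5}e^{\langle\mu-\theta,Z\rangle-C}$. This exceeds $n^{-6}$ except with probability $e^{-cL^2}$. ∎

**Lemma 3 (Dimension-free regret comparison).** *If $G$ and $H$ are supported on at most $Cn$ balls of radius $C$, then*

$$\int\min\{1,|m_G-m_H|^2\}\,f_G\le CL^6\,\mathfrak H^2(f_G,f_H)+C/n.$$

*Proof.* Let $Q=(G+H)/2$ and write $(G-H)/2=hQ$ with $|h|\le1$. The function $\psi=(f_G-f_H)/(f_G+f_H)$ satisfies

$$\int\psi^2f_Q\le2\mathfrak H^2(f_G,f_H),\qquad\nabla\psi=\tfrac12(1-\psi^2)(m_G-m_H).$$

Treating $|\psi|\le1/2$ and $|\psi|>1/2$ separately gives

$$\min\{1,|m_G-m_H|^2\}\le8\min\{1,|\nabla\psi|^2\}+4\psi^2. \tag{12}$$

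In the setting of Lemma 2, put $Z_t=Z\cos t+Z'\sin t$ and $u(t)=\psi(\theta+Z_t)$. For every real $t$, the point $\theta+Z_t$ has density $f_Q$. Moreover,

$$u(t)=\frac{\int he^{\omega_t}\,d\pi}{\int e^{\omega_t}\,d\pi},\qquad\omega_t(y)=\langle y-\theta,Z_t-Z\rangle,$$

and $|\omega_t|\le2|t|\kappa$ for complex $|t|\le1$.

Suppose (11) holds. For a large constant $K$, we have $\int_{\kappa>KL}e^{\kappa/2}d\pi\le n^{-2}$. Define $\tilde u$ by restricting both integrals to $\{\kappa\le KL\}$, and set $\tau=1/(8KL)$. On this set, $|e^{\omega_t}-1|<0.3$ for complex $|t|\le\tau$. Hence $\tilde u$ is holomorphic and bounded by 2 on that disc. The tail bound gives $|u-\tilde u|\le Cn^{-2}$ on $[-\tau,\tau]$ and $|u'(0)-\tilde u'(0)|\le CLn^{-2}$.

Let $P$ be the Taylor polynomial of $z\mapsto\tilde u(\tau z)$ of degree $p=\lceil2L\rceil$. Its error on $[-\frac12,\frac12]$ is at most $2^{1-p}\le C/n$. The inequalities of Bernstein and Nikolskii on this interval give

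$$|P'(0)|\le2p\|P\|_\infty\le2p(p+1)\|P\|_2.$$

Therefore, on the event (11),

$$u'(0)^2\le CL^6\Big(\int_{-1/2}^{1/2}u(\tau z)^2\,dz+n^{-2}\Big).$$

Taking expectations, $\mathbb E\min\{1,u'(0)^2\}\le CL^6\mathfrak H^2(f_G,f_H)+C/n$. Given $(\theta,Z)$, the variable $u'(0)$ is centered Gaussian with variance $|\nabla\psi(\theta+Z)|^2$. Thus the left side is at least $c\int\min\{1,|\nabla\psi|^2\}f_Q$. Now use (12) and $f_G\le2f_Q$. ∎

**The pilot.** Choose $Y\in\mathcal Y$ close to the support of $G$, and let $y_i^*$ be its point nearest to $\theta_i$. Condition on the $\theta_i$. With $\lambda=1/(4\bar\sigma)$, every vector $v$ satisfies

$$\mathbb E\exp\big(\lambda[\langle X_i-y_i^*,v\rangle-\tfrac14|v|^2]\big)\le C\,\mathbb E\exp\big(\lambda[\langle Z_i,v\rangle-\tfrac18|v|^2]\big)\le C.$$

Fix $Y'\in\mathcal Y$. Let $W_i$ be the maximum over $y_i'\in Y'$ of the $i$th summand in (3), with $y=y^*$. The $W_i$ are independent, and

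$$\mathbb Ee^{\lambda W_i}\le1+CAe^{-\lambda C_0L}\le1+1/n.$$

Chernoff's bound and a union bound over $Y'$ show that $y^*$ is feasible with probability at least $1-n^{-3}$.

On that event, add (3) for the pairs $(y^*,\hat y)$ and $(\hat y,y^*)$. This gives

$$\sum_i\big[\tfrac12|\hat y_i-y_i^*|^2-2C_0L\big]_+\le2C_0nrL.$$

Write $m_i=m_{G,\Sigma_i}(X_i)$. By Lemma 2 and Jensen's inequality, $|m_i-\theta_i|^2\le CL$ with probability at least $1-n^{-3}$. All points involved have norm at most $Cn$, so the exceptional events contribute $O(1/n)$ per index. For $C_1$ large, we obtain

$$\mathbb E\,\frac1n\sum_i\big[|\hat y_i-m_i|^2-C_1L\big]_+\le CLr. \tag{13}$$

**Proof of the upper bound in Theorem 1.** Consider whether or not $m_i$ lies in the ball onto which we project. In both cases,

$$|\hat\theta_i-m_i|^2\le\min\big\{|m_{\widehat G,\Sigma_i}(X_i)-m_i|^2,\ 8C_1L\big\}+8\big[|\hat y_i-m_i|^2-C_1L\big]_+ .$$

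Given $I$, the prior $\widehat G$ is independent of $X_i$. Apply Lemma 3 and (10) to the first term, and (13) to the second. The regret is at most $L^Cr$. The density bound is (10). ∎

### A.5 Reduction of the lower bounds to testing

Let $\gamma_i=\mathcal N(0,\Sigma_i)$, and let $\ell_{Q,i}$ be the density of $Q*\gamma_i$ with respect to $\gamma_i$. Define a Hilbert distance by

$$\Delta^2(Q,Q')=\frac1n\sum_i\|\ell_{Q,i}-\ell_{Q',i}\|_{L^2(\gamma_i)}^2.$$

By (6), for every $j$,

$$\Delta^2(Q,Q')\ge\frac1{\bar\sigma^j\,j!}\Big\|\int x^{\otimes j}\,d(Q-Q')\Big\|_F^2. \tag{14}$$

For priors on the unit ball, $\Delta\le C$. For point masses in that ball, $\Delta$ is comparable to the Euclidean distance.

**Lemma 4 (Testing at separated sites).** *Let $z_1,\dots,z_B\in\mathbb R^{d_0}\times\{0\}$, with $B\le n$, have norms at most $n$ and mutual sup-distances at least $L$. Let $Q_1,\dots,Q_M$, with $M\ge2$, be priors on $\mathbb B(0,L^{-1/2})$. Suppose their pairwise distances lie in $[\delta,K\delta]$ for a constant $K$, and*

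$$n^{-2}\le\delta^2\le c_0\,\frac{B\log M}n,$$

*where $c_0$ is a sufficiently small constant depending also on $K$. Then both minimax risks over the priors*

$$G_J=\frac1B\sum_{a=1}^BQ_{J_a}(\cdot-z_a),\qquad J\in\{1,\dots,M\}^B,$$

*are at least $c\delta^2$.*

*Proof. Step 1: one site.* Fix $i$, and let $\ell,\ell'$ be the likelihood ratios of two of the $Q_j$. We have $|\nabla\log\ell|\le C$. Jensen's inequality gives $\int\ell^{\pm p}d\gamma_i\le e^{Cp^2/L}$ for $p\ge1$. Taking $p=L$ shows that $\ell,\ell'\in[1/C,C]$ outside a set of measure $O(n^{-8})$. By Cauchy–Schwarz, any set of such measure contributes $O(n^{-4})$ to the integrals in this step. In particular, the divergence between the two mixtures is at most

$$\int\frac{(\ell-\ell')^2}{\ell'}\,d\gamma_i\le C\|\ell-\ell'\|^2+O(n^{-4}). \tag{15}$$

Let $v=\log(\ell/\ell')$. Its $\gamma_i$-mean $\bar v$ is bounded. The Gaussian Poincaré inequality gives

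$$\|\ell-e^{\bar v}\ell'\|^2\le C\operatorname{Var}_{\gamma_i}(v)+O(n^{-4})\le C\int|\nabla v|^2d\gamma_i+O(n^{-4}).$$

Both ratios integrate to one, so $|1-e^{\bar v}|\le\|\ell-e^{\bar v}\ell'\|$. Hence

$$\|\ell-\ell'\|^2\le C\int|\nabla v|^2d\gamma_i+O(n^{-4}). \tag{16}$$

*Step 2: the other sites.* Let $\Omega_a$ be the set of points whose first $d_0$ coordinates are at sup-distance less than $L/2$ from those of $z_a$. These sets are disjoint. With $\varphi_i$ the density of $\gamma_i$, write

$$f_{G_J,\Sigma_i}(z_a+x)=B^{-1}\varphi_i(x)\big(\ell_{Q_{J_a},i}(x)+\zeta(x)\big).$$

The term $\zeta\ge0$ comes from the other sites and does not depend on $J_a$. Gaussian tails give $\int_{\Omega_a-z_a}\zeta\,d\gamma_i\le ne^{-cL^2}$. Thus, outside a set of $\gamma_i$-measure $O(n^{-8})$, we have $z_a+x\in\Omega_a$, $\zeta(x)\le n^{-6}$, and

$$m_{G_J,\Sigma_i}(z_a+x)=z_a+\Sigma_i\nabla\log\ell_{Q_{J_a},i}(x)+O(n^{-5}).$$

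Let $J,J'$ differ only at $a$, and abbreviate the corresponding densities and posterior means by $f_i,f_i',m_i,m_i'$. Step 1 now gives

$$\frac1n\sum_i\int_{\Omega_a}\big(\sqrt{f_i}-\sqrt{f_i'}\big)^2\ge\frac{c\delta^2}B,\qquad\frac1n\sum_i\int_{\Omega_a}|m_i-m_i'|^2\min\{f_i,f_i'\}\ge\frac{c\delta^2}B. \tag{17}$$

*Step 3: testing.* By independence, the regret of any denoiser equals

$$\mathbb E\,\frac1n\sum_i\int|\hat\theta_i(x;X_{-i})-m_i(x)|^2f_i(x)\,dx.$$

For either loss, let $\mathcal L_a(J)$ be the part of the loss integral over $\Omega_a$. It is a function of $J$ and the data. By (17), $\mathcal L_a(J)+\mathcal L_a(J')\ge c\delta^2/B$.

Draw $J$ uniformly, reveal $J_{-a}$, and estimate $J_a$ by minimizing $\mathcal L_a$. An error forces $\mathcal L_a(J)\ge c\delta^2/B$. By (15) and convexity, the pairwise divergences between the $M$ possible laws of the data are at most $CK^2n\delta^2/B\le\frac14\log M$. The error probability is therefore at least $1/5$, by Fano's inequality if $M\ge16$ and by Pinsker's inequality otherwise. Sum over $a$. ∎

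### A.6 Proof of the lower bound in Theorem 1

Put $D=d/L^2\ge2$. In this subsection $r$, $r_k$ and $E_k$ are evaluated with $D$ in place of $d$. Let $b$ be the smallest perfect $d_0$th power that is at least $D$. There is room in $\mathbb R^d$ for $d_0$ base coordinates and $\lceil2L\rceil$ disjoint blocks of $b$ coordinates.

We use graphs $g(t)=(c_1Rt,h(t))$ with $\|h\|_{C^\beta}\le R/2$. The constant $c_1\le1$ is small enough that $\|g\|_{C^\beta}\le R$. For $1\le N'\le A$, divide the parameter cube into $B=p^{d_0}$ equal cells, where

$$p=\max\{1,\lfloor c_1(N')^{1/d_0}/L\rfloor\}.$$

Then $L^{-C}N'\le B\le N'$. If $t_a$ are the cell centers, the sites $z_a=(c_1Rt_a,0)$ satisfy the conditions of Lemma 4.

We also use the Gilbert–Varshamov bound: $\{\pm1\}^l$ contains at least $e^{l/8}$ words with pairwise Hamming distance at least $l/4$.

**Case 1: $r=A/n$.** Take $N'=A$ and $h=0$. Let $Q_1,Q_2$ be point masses at $0$ and $\rho e_1$, where $\rho^2=L^{-C}r$. For $C$ large, Lemma 4 applies and gives the claim.

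Now suppose $r>A/n$. Put $N=nr/D$, which is at least 1 by (5). Let $k\ge0$ be the smallest integer with $N\le AD^k$. Then $k+1\le2L$ and $AD^k/n<r$. The definition of $r$ forces $r_k\ge r$. So $N$ lies at or below the crossing point for $E_k$, and

$$E_k(N)\ge r=DN/n. \tag{18}$$

**Case 2: $k=0$.** Take $N'=N$. Choose at least $e^{b/8}$ unit vectors $w$ in one block, with pairwise distances in $[1,2]$. Let $Q_w$ be the point mass at $\rho w$, where $\rho^2=L^{-C}r$. By (18), $\rho\le L^{-C/2}Rp^{-\beta}$. One smooth bump in each cell therefore realizes any choice of these displacements, with $\|h\|_{C^\beta}\le R/2$. For $C$ large, Lemma 4 again gives the claim.

**Case 3: $k\ge1$.** Take $N'=A$. Set $P=\max\{1,N/(AL^{C_3})\}$, with $C_3$ chosen below. Let $l\ge1$ be the smallest integer with $P\le b^l$, so that $l\le k$. Let $b_1$ be the largest perfect $d_0$th power not exceeding $P/b^{l-1}$. Put $b_2=\dots=b_l=b$ and $P_j=b_1\cdots b_j$. Then $b_1\le b$ and $2^{-d_0}P\le P_l\le P$.

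*The manifold.* The *core* of a cube is the concentric cube with $1-1/L$ times its side. At each site, start from a cube of side $1/(RL)$ with a corner at $t_a$. Obtain the level-$j$ cubes by dividing the core of each level-$(j-1)$ cube into $b_j$ equal cubes. They are indexed by words $u=(u_1,\dots,u_j)$ with $u_i\le b_i$, and their side is at least $cP_j^{-1/d_0}/(RL)$.

Let $\chi_u$ be a smooth cutoff supported in cube $u$ and equal to one on its core, with

$$\|\chi_u\|_{C^\beta}\le CL^{2\beta}R^\beta P_j^{1/s}.$$

Let $e_{j,1},\dots,e_{j,b}$ be the standard basis of block $j$. Given unit vectors $w_u$ in block $l+1$, one for each word of length $l$, define at this site

$$h=\sum_{j=1}^l\rho_j\sum_{|u|=j}\chi_u\,e_{j,u_j}+\rho_l\sum_{|u|=l}\chi_u\,w_u,\qquad\rho_j=L^{-C_2}\Big(\frac{R^s}{AP_j}\Big)^{1/s}.$$

Cutoffs at the same level have disjoint supports, and $A^{1/s}=R^\beta$. For $C_2$ large we therefore have $\|h\|_{C^\beta}\le R/2$, whatever vectors $w_u$ are chosen at the different sites.

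The graph contains $z_a$. Let $Q_w$ be the uniform distribution on the $P_l$ graph points over the centers of the level-$l$ cubes, translated by $-z_a$. It is supported in $\mathbb B(0,L^{-1/2})$ and does not depend on the site.

*Separation.* The point indexed by $u$ equals $\rho_je_{j,u_j}$ in block $j$ and $\rho_lw_u$ in block $l+1$. Hence

$$\int x_{1,u_1}\cdots x_{l,u_l}\,x_{l+1,\cdot}\;dQ_w=\frac{\rho_1\cdots\rho_l\,\rho_l}{P_l}\,w_u .$$

Choose $w_u\in\{\pm b^{-1/2}\}^b$ from a Gilbert–Varshamov code of length $P_lb$. This gives a family $\mathcal Q$ with $\log|\mathcal Q|\ge P_lb/8$ and $\sum_u|w_u-w_u'|^2\ge P_l$ for distinct members. By (14), its squared pairwise distances are at least

$$\epsilon^2=\frac{\rho_l^2\prod_{j=1}^l\rho_j^2}{P_l\,\bar\sigma^{l+1}(l+1)!}.$$

Take $C_3=s(C_2+1)$. If $P>1$, then $AP_j\le L^{-C_3}N/D^{l-j}$, so

$$\rho_j\ge L\,(R^sD^{l-j}/N)^{1/s}.$$

Since $\bar\sigma(l+1)\le L^2$, comparison with (4) gives $\epsilon^2\ge E_l(N)$. If $P=1$, then $l=1$, and $N\ge A$ gives $\epsilon^2\ge L^{-C}E_1(N)$.

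Also $E_l(N)\ge E_k(N)$, because $N>AD^{k-1}$ makes every additional factor in (4) at most one. By (18), in both cases,

$$\epsilon^2\ge L^{-C}r,\qquad\frac{B\log|\mathcal Q|}n\ge L^{-C}r. \tag{19}$$

*A local packing.* Let $M$ be the largest size of a $\delta$-separated subset of $\mathcal Q$ lying in a $\Delta$-ball of radius $2\delta$, over all dyadic $\delta\ge\epsilon/2$. At each such scale, the part of $\mathcal Q$ in a ball of radius $2\delta$ is covered by at most $M$ balls of radius $\delta$ centered in $\mathcal Q$. The diameter is at most $C$, and $\epsilon\ge1/n$. Iterating down to a radius below $\epsilon$ gives $|\mathcal Q|\le M^{CL}$.

Thus there are $M\ge2$ members with pairwise distances in $[\delta,4\delta]$, where $\delta\ge\epsilon/2$ and $\log M\ge c\log|\mathcal Q|/L$. Replace each such member $Q$ by its mixture with the point mass at the origin, giving $Q$ the weight $\lambda\le1$ determined by

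$$\lambda^2\delta^2=\min\{\delta^2,\ c_0B\log M/n\}.$$

This multiplies all distances by $\lambda$. The resulting priors $G_J$ remain supported on the graphs above, since these contain the sites. By (19), $\lambda^2\delta^2\ge L^{-C}r$, and Lemma 4 proves the lower bound.

**The last assertion of Theorem 1.** If $d\ge n^\alpha$, the index $k$ attaining $r(n,D,R)$ satisfies $D^k\le n$, so $k\le2/\alpha$ for large $n$. Using the same index for $d$ gives $r(n,d,R)\le L^{C_\alpha}r(n,D,R)$. ∎

### A.7 Proofs of Corollary 1 and Theorem 2

**Proof of Corollary 1.** The exponent of $R$ in each term of (2) is bounded uniformly in $k$, so we may compute with $R=A=1$. For $N\ge1$, formula (4) shows that $\min_{k\ge0}E_k(N)$ is attained at a $k\ge1$ with $d^{k-1}\le N\le d^k$. At the point where this minimum crosses $dN/n$, we therefore have $d^k/n\le r_k$. Hence $r=\min_{k\ge1}r_k$, which gives the stated exponent.

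The minimizing index changes when the crossing is at $N=d^k$, that is, when $n=d^{2k+1+k(k+3)/s}$. Finally, with $x=s+k+1$,

$$\log(nr_k)=\frac{sL}{2x}+\frac{x\log d}2+O(\log d)$$

uniformly in $k$. The minimum is $\sqrt{sL\log d}+O(\log d)$. If $\log d\gg\log L$, replacing $d$ by $d/L^2$ does not change the leading term. ∎

**Proof of Theorem 2.** Constants may now depend on $d$. Let $p=\lfloor c_2L/\log L\rfloor$ and $\rho=L^{-C}$. Consider the grid $\Gamma=\rho\{0,\dots,p\}^d$, which has $T=(p+1)^d$ points. A sum of $T$ disjointly supported bumps gives a map $g$ whose image contains $\Gamma$, with norm $O(\rho pT^{1/s})$. For $C$ large, this norm is at most 1 and $\Gamma\subset\mathbb B(0,L^{-1/2})$.

Each Lagrange polynomial of $\Gamma$ has degree $dp$, and its coefficients have absolute sum at most $(2/\rho)^{dp}$. Write $\Delta(\mu)$ for the norm underlying $\Delta$. By (14), every signed measure $\mu$ on $\Gamma$ satisfies

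$$\max_{y\in\Gamma}|\mu(\{y\})|\le(2/\rho)^{dp}(Cdp)^{dp/2}\Delta(\mu)\le n^{1/8}\Delta(\mu),$$

provided $c_2$ is small. So if $\mu$ has total mass zero and $\Delta(\mu)\le n^{-1/4}$, adding it to the uniform distribution on $\Gamma$ gives a prior.

The measures of total mass zero form a Euclidean space of dimension $T-1$ under $\Delta$. By volume comparison, its ball of radius $2\delta$ contains $2^{T-1}$ points that are $\delta$-separated. Take $\delta^2=cT/n$ with $c$ small, and apply Lemma 4 with $B=1$ and $z_1=0$. Both minimax risks are at least a constant multiple of $T/n$. All the priors used are supported on the image of the same map $g$. ∎
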